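# On scalar parabolic inclusions: relaxation needs no uniqueness condition if and only if the space dimension is one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar parabolic inclusions with Dirichlet boundary conditions, driven by a time dependent weighted $p$-Laplacian and a maximal monotone graph. The multivalued perturbation acts pointwise. In one space dimension we prove the relaxation theorem for every measurable, $L^2$-bounded perturbation that is lower semicontinuous in the state and its gradient. No Lipschitz, Kamke or one-sided condition is needed, and the approximating solutions can match the relaxed one at any finite set of points. In every dimension $n\ge2$ we construct a counterexample for the heat equation. Its perturbation is bounded, measurable in time and space, and Hölder continuous in the state.

*Keywords:* Convex subdifferential, relaxation theorem, extremal solution, lower semicontinuous multifunction, zero number, KKM lemma, dead core

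*Classification:* 34G25, 35R70, 49J45

## 1. Introduction.

Let $T=[0,b]$, let $Z\subseteq\mathbf R^n$ be a bounded smooth domain and put $Q=T\times Z$. This paper is concerned with the scalar problem

$$(*)\qquad\left\{\begin{array}{l}x_t-\operatorname{div}\big(a(t,z)|\nabla x|^{p-2}\nabla x\big)+\beta(x)\ni v,\quad v\in F(t,z,x,\nabla x)\ \text{ a.e. on }Q\\ x=0\text{ on }T\times\partial Z,\quad x(0)=x_0\end{array}\right\}$$

where $\beta$ is a maximal monotone graph and $F$ has closed, possibly nonconvex values in $\mathbf R$. In $L^2(Z)$ this is an evolution inclusion governed by a time dependent convex subdifferential. Let $S(x_0)$ be its solution set, and let $S_c(x_0)$ be the solution set with $\operatorname{conv}F$ in place of $F$. A relaxation theorem asserts that the two sets have the same closure.

For ordinary differential inclusions such theorems go back to Ważewski [21] and Filippov [7], whose theorem requires a Lipschitz right-hand side. Pliś [17] showed that continuity is not enough. The general results known to us all keep a condition of uniqueness type. Pianigiani [16] and Papageorgiou [13] use Kamke functions. For evolution inclusions, Papageorgiou [14], Papageorgiou–Shahzad [15] and Tolstonogov [19] use Lipschitz conditions, and Cârjă–Donchev–Postolache [4] use a one-sided Perron condition. The role of these conditions is to keep the error caused by chattering from growing.

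Our starting point is the parabolic example that closes [14]. There the state dependent part of the nonlinearity is only a Carathéodory function, although the theorem applied to it asks for a Lipschitz condition. Can the scalar parabolic structure take the place of that condition?

For perturbations acting pointwise, as in $(*)$, we show that the answer depends on the dimension. If $n=1$, relaxation holds as soon as $F$ is measurable, lower semicontinuous and bounded by an $L^2$ function (Theorem 4.1). Hypotheses of this kind give only existence in [14]. The coefficient $a$ is measurable in $z$ and Lipschitz in $t$, and $\beta$ is any maximal monotone graph with $0\in\beta(0)$. If $n\ge2$, relaxation can fail for the heat equation with $F$ measurable in $(t,z)$ and Hölder continuous in $x$ (Theorem 5.1).

The positive result uses an unstable feedback. Given a relaxed solution $x$, we choose $\max F$ above $x$ and $\min F$ below it, starting from a vanishingly small initial perturbation with finitely many sign changes. The initial sign pattern is selected by a topological argument, so that the resulting solution meets $x$ at prescribed points. We borrow two classical ideas. One is Sturm's principle that sign changes do not multiply (see Matano [12] and Angenent [1]). The other is the use of a fixed point theorem on partitions of an interval, as in Hobby–Rice [9] and Stromquist [18]. An application to optimal control ends the paper.

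## 2. Preliminaries.

In Sections 2–4, $Z=(0,1)$, $H=L^2(Z)$ and $1<p<\infty$. We make the following hypothesis.

$\underline{H(\phi)}$:

(1) $a:Q\to\mathbf R$ is measurable, $0<c_1\le a\le c_2$ and $|a(t,z)-a(s,z)|\le c_2|t-s|$,

(2) $\beta=\partial j$, where $j:\mathbf R\to[0,+\infty]$ is convex and lower semicontinuous (l.s.c.), with $j(0)=0$.

Put $\phi(t,x)=\frac1p\int_Za(t,z)|x'|^p\,dz+\int_Zj(x)\,dz$ on $W_0^{1,p}(Z)$, and $\phi=+\infty$ elsewhere in $H$. We fix $x_0\in\operatorname{dom}\phi(0,\cdot)$ and write
$$q[x]=a|x_z|^{p-2}x_z,\qquad Lx=x_t-q[x]_z .$$
Let $\mathcal W$ be the set of $x\in W^{1,2}(T,H)\cap L^\infty(T,W^{1,p}_0(Z))$ with $q[x]\in L^2(T,H^1(Z))$. Its elements are continuous on $\bar Q$. A weak derivative vanishes a.e. on the zero set of the function, so for $x,y\in\mathcal W$
$$x_t=y_t,\quad x_z=y_z,\quad q[x]_z=q[y]_z\qquad\text{a.e. on }\{x=y\}.\tag{2.1}$$

We call $x\in\mathcal W$ a *trajectory with forcing* $v\in L^2(Q)$ if $x(0)=x_0$ and $v-Lx\in\beta(x)$ a.e. Such an $x$ is the unique strong solution of $\dot x+\partial\phi(t,x)\ni v$, $x(0)=x_0$ (see Yotsutani [22]). When $\beta$ is multivalued, one trajectory may have several forcings. A solution of $(*)$ is a trajectory that has a forcing $v\in F(t,z,x,x_z)$ a.e.

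We will use the implicit Euler scheme. Let $\tau=b/M$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$. Let $\beta_\tau=j_\tau'$ be the Yosida approximation of $\beta$, and let $\phi_\tau$ be $\phi$ with $j_\tau$ in place of $j$. For $h\in H$, let $y=R_kh$ be the minimizer of $\frac1{2\tau}\|y-h\|^2+\phi_\tau(t_k,y)$. Thus
$$y-\tau q_k[y]'+\tau\beta_\tau(y)=h,\qquad q_k[y]=a(t_k,\cdot)|y'|^{p-2}y'\in H^1(Z).\tag{2.2}$$
By monotonicity and the uniform convexity of $L^p$, the map $R_k:H\to W_0^{1,p}(Z)$ is continuous. For a finite sequence $(y_k)$, we denote by $y^\tau$ and $Dy^\tau$ the functions equal on $I_k$ to $y_k$ and to $Dy_k=(y_k-y_{k-1})/\tau$.

The next lemma follows standard lines (compare Brezis [3] and Attouch [2]).

**Lemma 2.1.** *Assume $H(\phi)$ and let $\tau\to0$ along a sequence. Let $y_0=x_0+w_0$ with $w_0\in W_0^{1,p}(Z)$ and $|w_0'|\le\tau$, and let $y_k=R_k(y_{k-1}+\tau u_k)$. If $u^\tau\to u$ weakly in $L^2(Q)$, then the trajectory $y$ with forcing $u$ exists, and:*

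(a) *$y^\tau\to y$ uniformly and $y^\tau_z\to y_z$ in $L^p(Q)$; the same holds for the functions equal to $y_{k-1}$ on $I_k$;*

(b) *with $q^\tau=q_k[y_k]$ on $I_k$, the functions $Dy^\tau$, $\beta_\tau(y^\tau)$ and $q^\tau_z$ are bounded in $L^2(Q)$, and $q^\tau\to q[y]$ in $L^1(T,C(\bar Z))$;*

(c) *if $w_0=0$ and $u^\tau\to u$ strongly, then $Dy^\tau\to y_t$ strongly in $L^2(Q)$.*

PROOF: By convexity,
$$\tau\|Dy_k\|^2+\phi_\tau(t_k,y_k)\le\phi_\tau(t_{k-1},y_{k-1})+\tau(u_k,Dy_k)+\frac1p\int_{I_k}\!\int_Za_t|y_{k-1}'|^p.\tag{2.3}$$
Since $j_\tau(y_0)\le j(x_0)+\tau/2$, the discrete Gronwall inequality bounds $\max_k\phi_\tau(t_k,y_k)$ and $\|Dy^\tau\|_{L^2(Q)}$. Testing (2.2) with $\beta_\tau(y_k)$ gives $\|\beta_\tau(y_k)\|\le\|u_k-Dy_k\|$. The equation then bounds $q_z^\tau$.

Since $W_0^{1,p}(Z)$ embeds compactly in $C(\bar Z)$, a subsequence of $y^\tau$ converges uniformly to some $y$. Then
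$$\int_Qq^\tau(y_z^\tau-y_z)=-\int_Qq_z^\tau(y^\tau-y)\to0 .$$
So $\limsup\int_Qa|y^\tau_z|^p\le\int_Qa|y_z|^p$, and $y_z^\tau\to y_z$ in $L^p(Q)$. Hence $q^\tau\to q[y]$ in $L^1(Q)$. The inequality $\|h\|_\infty\le\delta\|h'\|_2+c_\delta\|h\|_1$ gives the convergence in (b). By the demiclosedness of $\beta$ in $L^2(Q)$, $y$ is a trajectory with forcing $u$. By uniqueness the whole sequence converges. The last assertion of (a) follows from the continuity of translations.

For (c), put $e(t)=\phi(t,y(t))$ and $h=u-y_t$. For a.e. $t$ and all $s$,
$$e(s)-e(t)\ge(h(t),y(s)-y(t))+\frac1p\int_Z(a(s,z)-a(t,z))|y_z(s,z)|^p\,dz .$$
Taking $s=t\pm\delta$ and $\delta\downarrow0$, we find $e'=(h,y_t)+\frac1p\int_Za_t|y_z|^p$ in the sense of distributions. So $e$ agrees a.e. with an absolutely continuous function $\tilde e$. Lower semicontinuity gives $e\le\tilde e$ everywhere. The last display gives $e(s)\ge\tilde e(s)$, on letting $t\to s$ along points where $|t-s|\,\|h(t)\|^2\to0$. Thus
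$$\|y_t\|^2_{L^2(Q)}+e(b)=e(0)+\int_Quy_t+\frac1p\int_Qa_t|y_z|^p .$$
Summing (2.3) and comparing, we get $\limsup\|Dy^\tau\|_{L^2(Q)}\le\|y_t\|_{L^2(Q)}$. Together with weak convergence this proves (c). ∎

The same bounds and the same limit passage apply to sequences of trajectories. They give the following.

**Lemma 2.2.** *If $H(\phi)$ holds and $\psi\in L^2(Q)$, then the trajectories with a forcing $|u|\le\psi$ form a compact set $\mathcal B\subseteq C(\bar Q)$. Weak convergence of such forcings implies uniform convergence of their trajectories to the trajectory of the limit. If $y_k\to y$ in $\mathcal B$, then $(y_k)_z\to y_z$ in $L^p(Q)$ and $Ly_k\to Ly$ weakly in $L^2(Q)$.*

Finally, let $\Delta=\{\theta\in\mathbf R^N:\theta_l\ge0,\ \sum\theta_l=1\}$. We will use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [11] in its open form: *if relatively open sets $U_l\subseteq\{\theta\in\Delta:\theta_l>0\}$, $l=1,\dots,N$, cover $\Delta$, then they have a common point.* It follows from the closed form by shrinking the cover.

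## 3. Continuous perturbation.

Here we treat perturbations with two continuous branches. For a function $f$ on $Q\times\mathbf R^2$ we write $f[x]=f(t,z,x,x_z)$.

$\underline{H(f)}$: $f_-,f_+:Q\times\mathbf R^2\to\mathbf R$ are functions such that

(1) they are measurable in $(t,z)$ and continuous in the other two variables,

(2) $-\psi\le f_-\le f_+\le\psi$, with $\psi\in L^2(Q)$.

**Theorem 3.1.** *Let hypotheses $H(\phi)$, $H(f)$ hold and let $(s_i,z_i)$, $i=1,\dots,m$, be points of $Q$. If $x$ is a trajectory with a forcing $v$ such that $f_-[x]\le v\le f_+[x]$, then there is a trajectory $y$ with a forcing $u$ such that*
$$u\in\{f_-[y],f_+[y]\}\ \text{ a.e.},\qquad y(s_i,z_i)=x(s_i,z_i)\quad(i=1,\dots,m).$$
*Moreover, $u=f_\pm[y]$ a.e. on $\{\pm(y-x)>0\}$, and for each $t$ the function $y(t,\cdot)-x(t,\cdot)$ changes sign at most $2m^2+1$ times.*

PROOF: We may assume that all $s_i>0$. Put $N=2m^2+2$.

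*Step 1. The scheme.* Fix $\tau$. Let $v_k$ be the time average of $v$ over $I_k$, and let $x_k=R_k(x_{k-1}+\tau v_k)$.

A point $\theta\in\Delta$ divides $Z$ into consecutive, possibly empty, open intervals $J_1(\theta),\dots,J_N(\theta)$ of lengths $\theta_1,\dots,\theta_N$. Let $w_0$ be the continuous function equal to $(-1)^l\tau\operatorname{dist}(z,\partial J_l(\theta))$ on $J_l(\theta)$, and put $y_0=x_0+w_0$.

Suppose that $y_{k-1}$ is defined and that $w_{k-1}=y_{k-1}-x_{k-1}\ne0$ a.e. Set
$$\sigma_k=\operatorname{sgn}w_{k-1},\qquad g_k(z)=\frac1\tau\int_{I_k}f_{\sigma_k(z)}\big(t,z,y_{k-1}(z),y_{k-1}'(z)\big)\,dt,$$
$$u_k=v_k+\sigma_k\max\Big\{\sigma_k(g_k-v_k),\,-\frac{|w_{k-1}|}{2\tau}\Big\},\qquad y_k=R_k(y_{k-1}+\tau u_k).\tag{3.1}$$
Here $f_{\pm1}=f_\pm$. The value $u_k$ lies between $v_k$ and $g_k$, so $\|u^\tau\|_{L^2(Q)}\le\|\psi\|_{L^2(Q)}$.

The difference $w_k=y_k-x_k$ satisfies
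$$w_k-\tau\big(q_k[y_k]-q_k[x_k]\big)'+\tau\big(\beta_\tau(y_k)-\beta_\tau(x_k)\big)=r_k,\tag{3.2}$$
where $r_k=w_{k-1}+\tau(u_k-v_k)$. By (3.1),
$$\sigma_kr_k\ge|w_{k-1}|/2>0\quad\text{a.e.}\tag{3.3}$$
As in (2.1), the left-hand side of (3.2) vanishes a.e. on $\{w_k=0\}$. Hence $w_k\ne0$ a.e., and the construction continues.

Each map $\theta\mapsto y_k$ is continuous from $\Delta$ into $W_0^{1,p}(Z)$. This is clear for $k=0$. If it holds for $k-1$, then $\theta\mapsto\sigma_k$ is continuous in measure, because $w_{k-1}\ne0$ a.e. By dominated convergence $\theta\mapsto u_k$ is continuous into $H$, and it remains to use the continuity of $R_k$.

*Step 2. Chains.* A *nodal interval at level $k$* is a component of $\{w_k\ne0\}$. It carries the sign of $w_k$. A *chain* is a sequence $J^0,\dots,J^k$ of nodal intervals at levels $0,\dots,k$, all of the same sign, in which consecutive intervals intersect. Chains have two properties.

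(i) *Every nodal interval is the last member of a chain.* Let $J$ be a nodal interval at level $k\ge1$. Test (3.2) with $w_k\chi_J\in W_0^{1,p}(Z)$. By monotonicity,
$$0<\int_Jw_k^2\le\int_Jr_kw_k .$$
By (3.3), $w_{k-1}$ and $w_k$ have the same sign at some point of $J$. Now use induction on $k$.

(ii) *Two chains of opposite signs have the same left-to-right order at all their common levels.* Choose $\zeta\in J^{k-1}\cap J^k$ and $\tilde\zeta\in\tilde J^{k-1}\cap\tilde J^k$. At both levels the two intervals are disjoint, so at both levels their order is that of $\zeta$ and $\tilde\zeta$.

By (i) and (ii), an ordered family of nodal intervals of alternating signs leads back to such a family at level $0$. Hence every $w_k$ changes sign at most $N-1$ times. In particular,
$$\sigma_k\text{ is a.e. equal to a step function with at most }N-1\text{ jumps.}\tag{3.4}$$

*Step 3. The choice of $\theta$.* Define $k_i$ by $s_i\in I_{k_i}$. We claim that for some $\theta\in\Delta$
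$$w_{k_i}(z_i)=0\qquad(i=1,\dots,m).\tag{3.5}$$

Say that a chain *reaches $i$* if it ends at level $k_i$ with an interval containing $z_i$. Let $U_l$ be the set of $\theta$ for which a chain starting from $J_l(\theta)$ reaches some $i$. Clearly $U_l\subseteq\{\theta_l>0\}$.

The set $U_l$ is open. Given such a chain, choose $\zeta_k\in J^{k-1}\cap J^k$ for $1\le k\le k_i$, and put $\zeta_{k_i+1}=z_i$. Then $\zeta_1\in J_l(\theta)$, and $(-1)^lw_k>0$ on the closed segment between $\zeta_k$ and $\zeta_{k+1}$. These conditions persist for nearby $\theta$, and they imply the existence of a chain from $J_l(\theta)$ that reaches $i$.

Suppose that the claim is false. By (i), the sets $U_l$ cover $\Delta$. The KKM lemma gives a $\theta$ such that, for every $l$, some chain $\Gamma_l$ starts from $J_l(\theta)$ and reaches an index $i(l)$. There are $m^2+1$ odd values of $l$, so two of them, $l<l'$, satisfy
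$$i(l)=i(l')=:i,\qquad i(l+1)=i(l'+1)=:i' .$$
If $k_i\le k_{i'}$, then by (ii) the chain $\Gamma_{l+1}$ lies strictly between $\Gamma_l$ and $\Gamma_{l'}$ at level $k_i$. This is impossible, since both of the latter contain $z_i$ at that level. If $k_{i'}\le k_i$, the same argument applies to $\Gamma_{l+1},\Gamma_{l'},\Gamma_{l'+1}$. The claim follows.

*Step 4. The limit.* For each $\tau$ fix a $\theta$ satisfying (3.5), and let $\tau\to0$. Along a subsequence, $u^\tau\to u$ weakly in $L^2(Q)$. Let $y$ be the trajectory with forcing $u$, and let $w=y-x$. By Lemma 2.1, $w^\tau\to w$ uniformly. So $w(s_i,z_i)=0$, and $w(t,\cdot)$ changes sign at most $N-1$ times.

Averaging over the intervals $I_k$ is a contraction of $L^2(Q)$ that converges strongly to the identity. By Lemma 2.1(a) and $H(f)$, it follows that $v^\tau\to v$ and $g^\tau-f_{\sigma^\tau}[y]\to0$ in $L^2(Q)$. We may assume that both limits also hold a.e. Then
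$$u^\tau-f_{\sigma^\tau}[y]\to0\quad\text{a.e. on }Q.\tag{3.6}$$
Indeed, at a.e. point where $w\ne0$, (3.1) gives $u^\tau=g^\tau$ for small $\tau$. At a.e. point where $w=0$, we have $f_\pm[y]=f_\pm[x]$ by (2.1). There $\sigma^\tau(f_{\sigma^\tau}[y]-v)\ge0$, and so
$$|u^\tau-g^\tau|\le\big(\sigma^\tau(g^\tau-v^\tau)\big)^-\to0 .$$
From (3.6) we conclude that $u=f_\pm[y]$ a.e. on $\{\pm w>0\}$.

*Step 5. The coincidence set.* It remains to treat $G=\{w=0\}$. Let $E\subseteq G$ be the set where neither $f_-[x]-Lx$ nor $f_+[x]-Lx$ belongs to $\beta(x)$. We show that $|E|=0$. Put
$$\Lambda^\tau=\sigma^\tau\big(u^\tau-\beta_\tau(y^\tau)-Lx\big).$$
This sequence is bounded in $L^2(Q)$. By (2.2),
$$\Lambda^\tau=\sigma^\tau Dw^\tau+\sigma^\tau(Dx^\tau-x_t)-\sigma^\tau(q^\tau-q[y])_z-\sigma^\tau(q[y]-q[x])_z ,$$
where $q^\tau=q_k[y_k]$ on $I_k$. We examine the four terms.

Since $\sigma_k(w_k-w_{k-1})\le|w_k|-|w_{k-1}|$, the first term is at most $D|w|^\tau$. The latter converges weakly in $L^2(Q)$ to $|w|_t$, which vanishes a.e. on $G$.

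The second term tends to $0$ in $L^2(Q)$, by Lemma 2.1(c).

For the third term, let $\eta\in C^1(\bar Q)$ and integrate by parts on each interval where $\sigma_k$ is constant. By (3.4) and Lemma 2.1(b),
$$\Big|\int_Q\eta\,\sigma^\tau(q^\tau-q[y])_z\Big|\le\big(2N\|\eta\|_\infty+\|\eta_z\|_\infty\big)\,\|q^\tau-q[y]\|_{L^1(T,C(\bar Z))}\to0 .$$
Being bounded in $L^2(Q)$, this term tends weakly to $0$.

The fourth term vanishes a.e. on $G$, by (2.1). Altogether,
$$\limsup_{\tau\to0}\int_E\Lambda^\tau\le0.\tag{3.7}$$

On the other hand, $\beta(x)$ is a closed interval containing $v-Lx$. So at a.e. point of $E$ it is a compact subset of the open interval $(f_-[x]-Lx,\ f_+[x]-Lx)$. In particular $x(t,z)$ is interior to the domain of $\beta$. Therefore $\beta_\tau(y^\tau(t,z))$ is bounded, and its cluster points lie in $\beta(x(t,z))$. By (3.6), $\liminf\Lambda^\tau>0$ a.e. on $E$. Since $\Lambda^\tau$ is uniformly integrable, Fatou's lemma and (3.7) give $|E|=0$.

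Almost everywhere on $G$ we have $Ly=Lx$ and $f_\pm[y]=f_\pm[x]$. Redefine $u$ on $G$ to be $f_+[y]$ where $f_+[y]-Ly\in\beta(y)$, and $f_-[y]$ elsewhere. This is again a forcing of $y$, and it has all the required properties. ∎

## 4. Relaxation.

We now allow a general lower semicontinuous perturbation.

$\underline{H(F)}$: $F$ is a multifunction on $Q\times\mathbf R^2$ with nonempty closed values in $\mathbf R$, such that

(1) $F$ is measurable for the product of the Lebesgue and Borel $\sigma$-fields,

(2) $F(t,z,\cdot)$ is l.s.c. on $\mathbf R^2$,

(3) $F(t,z,\xi)\subseteq[-\psi(t,z),\psi(t,z)]$ for all $\xi\in\mathbf R^2$, with $\psi\in L^2(Q)$.

Put $f_-=\min F$ and $f_+=\max F$. Then $f_+$ and $-f_-$ are l.s.c. in $\xi$. Let $S_e(x_0)$ be the set of *extremal solutions*, that is, trajectories $y$ with a forcing in $\{f_-[y],f_+[y]\}$ a.e. Thus $S_e(x_0)\subseteq S(x_0)\subseteq S_c(x_0)$.

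**Theorem 4.1.** *If $Z=(0,1)$, hypotheses $H(\phi)$, $H(F)$ hold and $x_0\in\operatorname{dom}\phi(0,\cdot)$, then*
$$\emptyset\ne\overline{S_e(x_0)}=\overline{S(x_0)}=\overline{S_c(x_0)},$$
*the closures taken in $C(\bar Q)$ or, equivalently, in $C(T,H)$. More precisely, for every $x\in S_c(x_0)$, every $\varepsilon>0$ and every finite set $\Pi\subseteq Q$, there is $y\in S_e(x_0)$ with $\|y-x\|_\infty<\varepsilon$ and $y=x$ on $\Pi$.*

PROOF: The two topologies agree on the compact set $\mathcal B$ of Lemma 2.2. If $f_\pm$ are continuous in $\xi$, the last assertion follows from Theorem 3.1: since $\mathcal B$ is equicontinuous, it suffices to add a fine grid to $\Pi$. We reduce the general case to this one.

First we construct selections. Put
$$g_+^k(t,z,\xi)=\inf_{\xi'}\big(f_+(t,z,\xi')+k|\xi-\xi'|\big),\qquad g_-^k(t,z,\xi)=\sup_{\xi'}\big(f_-(t,z,\xi')-k|\xi-\xi'|\big).$$
These are Carathéodory functions, by the measurable projection theorem, and $g_+^k\uparrow f_+$, $g_-^k\downarrow f_-$. Following Tong [20], let
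$$h_k=\max_{i\le k}\min(g_+^i,g_-^i),\qquad g=\sup_kh_k .$$
Then $f_-\le g\le f_+$, and also $g=\inf_k\max(h_k,g_-^k)$. So $g$ is both l.s.c. and upper semicontinuous in $\xi$. It is therefore a Carathéodory selection of $\operatorname{conv}F$.

By Lemma 2.2, the map sending $u$ to $g[y]$, where $y$ is the trajectory with forcing $u$, is weakly continuous on $\{|u|\le\psi\}$. It has a fixed point by the Schauder–Tychonoff theorem. Hence $S_c(x_0)\ne\emptyset$.

If $\tilde y\in S_c(x_0)$ has the forcing $\tilde v\in[f_-[\tilde y],f_+[\tilde y]]$, we can also arrange that $g[\tilde y]=\tilde v$. To do so, apply the construction after redefining both $f_\pm(t,z,\cdot)$ to be $\tilde v(t,z)$ at the single point $(\tilde y(t,z),\tilde y_z(t,z))$. This change preserves measurability and semicontinuity.

Next we use the Baire category method (see De Blasi–Pianigiani [5]), in the form based on points of continuity (see Kirchheim [10]). Let $\mathcal S=\{y\in S_c(x_0):y=x\text{ on }\Pi\}$ and let $\mathcal K\subseteq\mathcal B$ be its closure. By Lemma 2.2 and Fatou's lemma, the functionals
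$$\|Ly\|_{L^2(Q)},\qquad\int_Qf_+[y],\qquad-\int_Qf_-[y]$$
are finite and l.s.c. on $\mathcal K$. Their common points of continuity are dense in $\mathcal K$. It suffices to show that every such point $y$ belongs to $S_e(x_0)$.

Take $\tilde y_k\in\mathcal S$ with $\tilde y_k\to y$, and let $g^{(k)}$ be a Carathéodory selection through the forcing of $\tilde y_k$. The functions $\min(g^{(k)},g_-^k)$ and $\max(g^{(k)},g_+^k)$ satisfy $H(f)$ and take values in $[f_-,f_+]$. By the continuous case, there is $y_k\in\mathcal S$ with $\|y_k-\tilde y_k\|_\infty<1/k$ and with a forcing $u_k$ such that at a.e. point
$$g_+^k[y_k]\le u_k\le f_+[y_k]\qquad\text{or}\qquad f_-[y_k]\le u_k\le g_-^k[y_k].\tag{4.1}$$

By the choice of $y$, $Ly_k\to Ly$ strongly in $L^2(Q)$. Also $\int_Qf_+[y_k]\to\int_Qf_+[y]$, while $(f_+[y_k]-f_+[y])^-\to0$ in $L^1(Q)$ by lower semicontinuity. Hence $f_+[y_k]\to f_+[y]$ in $L^1(Q)$, and likewise for $f_-$. Pass to a subsequence along which these limits, and $(y_k)_z\to y_z$, hold a.e.

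At a.e. point one of the alternatives in (4.1) occurs for infinitely many $k$. Suppose it is the first. Since
$$\liminf_kg_+^k[y_k]\ge\sup_ig_+^i[y]=f_+[y],$$
we have $u_k\to f_+[y]$ along those $k$. The graph of $\beta$ is closed and $u_k-Ly_k\in\beta(y_k)$, so $f_+[y]-Ly\in\beta(y)$ at that point. The second alternative gives $f_-[y]-Ly\in\beta(y)$. Hence $y\in S_e(x_0)$. ∎

**Remark.** If $f_\pm$ are continuous in $\xi$, then $S_c(x_0)$ is closed by Lemma 2.2. In that case it is compact and equal to $\overline{S(x_0)}$.

## 5. Higher dimensions.

The proof of Theorem 3.1 rests on the fact that chains of opposite signs cannot cross. With a second space variable they can pass each other, and we now use this to build a counterexample. In this section $L=\partial_t-\Delta$. Solutions with bounded forcing and zero data are continuous, and they form a relatively compact subset of $C(\bar Q)$ when the bound is fixed.

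We use two familiar effects. A square root absorption creates dead cores (see Evans–Knerr [6]), and a square root source amplifies arbitrarily small positive data (see Fujita–Watanabe [8]).

**Theorem 5.1.** *If $n\ge2$, $Z\subseteq\mathbf R^n$ is a bounded smooth domain and $b>0$, then there exist a compact set $\Sigma\subseteq Z$, a number $\varepsilon>0$ and a bounded Borel function $g$ on $Q\times\mathbf R$ with*
$$g(t,z,0)=0,\qquad|g(t,z,r)-g(t,z,r')|\le c|r-r'|^{1/2},$$
*such that every solution of*
$$Lw\in\{g(t,z,w)-\chi_\Sigma(z),\ g(t,z,w)+\chi_\Sigma(z)\},\qquad w=0\text{ on }T\times\partial Z,\quad w(0)=0\tag{5.1}$$
*satisfies $\|w\|_\infty>\varepsilon$. Hence $0\in S_c(0)$, but $0$ is not in the closure of $S(0)$ in $C(T,L^2(Z))$.*

PROOF: After a translation and a parabolic rescaling, we may assume that $[-6,6]^n\subseteq Z$ and $b\ge4$. Write $z=(z',z_n)$. Put
$$\nu=500,\qquad h_j=4^{-j-1},\qquad\rho_j=h_j^{\nu/4}\qquad(j\ge1).$$
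Constants $c,c'>0$ may change from line to line, but do not depend on $j$.

*The construction.* Enumerate the rationals of $(1,2)$. Let $t_j$ be the first one outside $\bigcup_{i<j}[t_i,t_i+h_i]$. The set
$$K=(1,2)\setminus\bigcup_j[t_j,t_j+h_j]$$
has positive measure. The removed intervals contain all rationals of $(1,2)$, so every point of $K$ is the limit of a subsequence of $(t_j)$.

Divide the *$j$-th layer* $\{|z_1|\le1,\ h_j<z_n<2h_j\}$ into horizontal slabs of thickness $4\rho_j$. Call these slabs positive and negative alternately. Let $P_+$ be the union of $T\times\{z_1>1\}$ and of all the sets
$$(t_j,t_j+2\rho_j^2)\times(\text{a positive slab of the $j$-th layer}).$$
Define $P_-$ in the same way, using $\{z_1<-1\}$ and the negative slabs.

Let $A_\pm$ be the ball of radius $1/2$ about $2e_n\pm3e_1$. Let $\Sigma$ be a product of $n$ Cantor sets of positive measure, contained in the ball of radius $1/2$ about $2e_n$. Put
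$$V(z)=\nu(\nu-1)z_n^{-2},\qquad\gamma(z,r)=\operatorname{sgn}(r)\min\{V(z)|r|,\sqrt{|r|}\},$$
with $\gamma=\operatorname{sgn}(r)\sqrt{|r|}$ when $z_n=0$. For $|r|\le1$ define
$$g=-\gamma(z,r)+\chi_{P_+}\sqrt{r^-}-\chi_{P_-}\sqrt{r^+}+2\chi_{A_+}\sqrt{r^+}-2\chi_{A_-}\sqrt{r^-},$$
and put $g(t,z,r)=g(t,z,\pm1)$ for $\pm r>1$. On $r\ge0$ the function $\gamma(z,\cdot)$ is nondecreasing, concave and at most $\sqrt r$. So $g$ satisfies the Hölder condition uniformly.

Suppose that $w$ solves (5.1) and $|w|\le\varepsilon$, where $\varepsilon$ is small in terms of $n$. We will derive a contradiction.

*Step 1. Decay near $z_n=0$.* For small $\varepsilon$, the function $W=\varepsilon|z_n|^\nu$ satisfies $LW=-VW=-\gamma(z,W)$ on $\{|z_n|<1\}$. The set $\{w>W\}$ lies in this strip. On it, $Lw\le-\gamma(z,w)\le LW$. The maximum principle, and the same argument for $-w$, give
$$|w|\le\varepsilon|z_n|^\nu,\qquad\text{and so}\qquad\gamma(z,w)=Vw\ \text{ for }z_n\ne0.\tag{5.2}$$

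*Step 2. Dead cores.* Let $c_0=(4n+10)^{-2}$. We claim the following.

(D) *Suppose that $(s_0,s)\times B(y,\rho)\subseteq P_+\cap Q$ and that $|w|\le c_0\rho^4$ on this cylinder. If $s-s_0\ge\rho^2$, or if $w(s_0,\cdot)\ge0$ on $B(y,\rho)$, then $w(s,y)\ge0$.*

Indeed, $W=c_0(|z-y|^4+(s-t)^2)$ satisfies $LW\ge-\sqrt W$. Where $w+W<0$, we have $L(w+W)\ge\sqrt{w^-}-\sqrt W\ge0$. Since $w+W\ge0$ on the parabolic boundary, (D) follows.

Let $B_+=\{2<z_1<4,\ |z_i|<4\text{ for }i\ge2,\ z_n>0\}$. By (D) with $\rho=1$ and $s_0=0$, we have $w\ge0$ on $T\times B_+$. In fact
$$w=0\quad\text{on }[0,3]\times B_+.\tag{5.3}$$
To see this, note that $Lw+Vw\ge0$ on $P_+$. If (5.3) failed, the strong maximum principle would give $w>0$ on $(3,4]\times A_+$. There $Lw\ge\sqrt w$, and hence $L\sqrt w\ge1/2$. By comparison,$$\sqrt{w(4,2e_n+3e_1)}\ge c(n)>0 ,$$
which is impossible for small $\varepsilon$. The symmetric statements hold for $P_-$.

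*Step 3. Dense zeros.* We claim that $w(t_j,\cdot)$ has a zero in every ball of radius $10\rho_j$ contained in
$$\{|z_i|<3/4\text{ for }i<n,\ \ h_j<z_n<2h_j\}.$$
Write $\rho=\rho_j$. If the claim fails, $w(t_j,\cdot)$ has constant sign on such a ball, say positive. Then it is positive on a ball $B(y,2\rho)$ centered on the midplane of a positive slab.

Let $\Xi$ be the open $\rho$-neighborhood of the segment from $y$ to $y^*=(3,y_2,\dots,y_n)$. Because $n\ge2$, this segment is horizontal. By (5.2), $|w|\le\varepsilon2^\nu\rho^4\le c_0\rho^4$ for $0<z_n<2h_j$. So (D) gives $w\ge0$ on the two sets
$$[t_j,t_j+2\rho^2]\times B(y,\rho)\qquad\text{and}\qquad[t_j+\rho^2,t_j+2\rho^2]\times\Xi .$$
Applying the strong maximum principle on each in turn, we get $w(t_j+2\rho^2,y^*)>0$. This contradicts (5.3).

*Step 4. Propagation of smallness.* Let $z$ satisfy $|z_i|\le1/2$ for $i<n$ and $h_j\le z_n\le1/2$, and put $R=z_n/2$. The cylinder $(t_j-R^2,t_j)\times B(z,R)$ does not meet $P_\pm$. Indeed, the layers $i>j$ lie below it, and the $j$-th layer is active only after $t_j$. If the ball meets a layer $i<j$, then $R^2<4h_i^2\le h_i/2$, while $2\rho_i^2\le h_i/2$ and $t_j\notin[t_i,t_i+h_i]$.

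Thus $Lw+Vw=0$ on this cylinder. By direct computation, the function
$$(t,z',\eta)\mapsto|\eta|^{-\nu}w(t,z',|\eta|),\qquad\eta\in\mathbf R^{2\nu+1},$$
solves the heat equation on a cylinder of radius $R$. By (5.2) it is bounded by $1$.

A bounded caloric function on $(t_j-R^2,t_j]\times B_R$ extends at time $t_j$ holomorphically to the concentric complex ball of radius $R/8$, with a bound independent of $R$. This is seen by representing a cutoff of the function through the heat kernel. Consequently
$$\varphi_j(z)=z_n^{-\nu}w(t_j,z)$$
extends holomorphically to the complex ball of radius $z_n/16$ about each point $z$ as above. The extensions are bounded by a constant $c_*$ independent of $j$ and $z$.

Fix $z'$ with all $|z_i|<1/2$. Let $D_j$ be the closed cube with center $(z',3h_j/2)$ and half side $h_j/(32\sqrt n)$. The Taylor polynomial $P$ of $\varphi_j$ of degree $d$ at the center satisfies $|\varphi_j-P|\le c_*2^{-d}$ on $D_j$. By Step 3, for large $j$ every point of $D_j$ is within $c\rho_j$ of a zero of $\varphi_j$ in $D_j$. Markov's inequality for the derivative of a polynomial gives
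$$\max_{D_j}|P|\le c_*2^{-d}+c\,\rho_jd^2h_j^{-1}\max_{D_j}|P| .$$
Take $d$ to be the integer part of a small multiple of $(h_j/\rho_j)^{1/2}=h_j^{-62}$. Then, for large $j$,
$$\max_{D_j}|\varphi_j|\le c_*\exp(-c'h_j^{-62}).$$

Now consider $\Phi(\zeta)=\varphi_j(z',e^\zeta)/c_*$. It is holomorphic and bounded by $1$ within distance $1/20$ of the segment $[\log h_j,\log\frac12]$. It is at most $\exp(-c'h_j^{-62})$ in modulus on a real segment of fixed length centered at $\log(3h_j/2)$. By the two-constants theorem, the same bound, with a smaller $c'$, holds on the disc of radius $1/80$ about that point.

By the three circles theorem with radii $1/80$, $1/40$, $1/20$, we may move this disc by up to $1/80$ along the real axis, at the cost of taking the square root of the bound. At most $80\log(1/h_j)$ moves are needed to reach $\log\frac12$, and $2^{-80\log(1/h_j)}\ge h_j^{56}$. Therefore
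$$|\varphi_j(z',z_n)|\le c_*\exp(-c'h_j^{-6})\to0\qquad\big(\tfrac14<z_n<\tfrac12\big).$$
By continuity, for every $t\in K$ the function $w(t,\cdot)$ vanishes on the box $(-\frac12,\frac12)^{n-1}\times(\frac14,\frac12)$.

*Step 5. Conclusion.* The open set
$$\Omega=\big((-1,1)^{n-1}\times(\tfrac18,3)\big)\setminus\Sigma$$
is connected, since $n\ge2$. On $T\times\Omega$ we have $Lw+Vw=0$, so $w(t,\cdot)$ is analytic in $\Omega$, as in Step 4. Hence $w=0$ on $K\times\Omega$. Since $\Sigma\subseteq\bar\Omega$, also $w=0$ on $K\times\Sigma$. It follows that $Lw=0$ a.e. on $K\times\Sigma$, a set of positive measure. But (5.1) requires $Lw=\pm1$ there. This contradiction proves the theorem. ∎

**Remarks.** (1) The perturbation in Theorem 5.1 is only measurable in $(t,z)$, and it is single valued off $\Sigma$. We do not know whether relaxation can fail for $n\ge2$ when $F$ is jointly continuous, or when it is nowhere single valued.

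(2) Theorem 4.1 does not extend to systems, because the example of Pliś [17] can be transplanted. With zero data on $Z=(0,1)$, take
$$x_t-x_{zz}\in\{-1,1\},\qquad y_t-y_{zz}=\min\{1,|x|\}+\min\{1,\sqrt{|y|}\}.$$
The pair $(0,0)$ is a relaxed solution. Every original solution has $x\ne0$ a.e., and hence $y>0$ for $t>0$. The inequality for $\sqrt y$ used in Step 2 then bounds $\|y\|_\infty$ away from zero.

## 6. Example.

We return to the parabolic control system of [14], with $Z=(0,1)$ and with the control acting pointwise:
$$(**)\qquad\left\{\begin{array}{l}x_t-(a(t,z)x_z)_z+\beta(x)\ni f(t,z,x,u),\quad u(t,z)\in U(t,z)\ \text{ a.e.}\\ x(t,0)=x(t,1)=0,\quad x(0)=x_0 .\end{array}\right\}$$
Assume $H(\phi)$ with $p=2$, and let $x_0\in\operatorname{dom}\phi(0,\cdot)$. Let $U$ be a measurable multifunction with nonempty compact values in $\mathbf R^d$. Let $f$ be measurable in $(t,z)$ and continuous in $(x,u)$, with $|f|\le\psi\in L^2(Q)$. A given control may then produce many trajectories.

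The multifunction $F(t,z,x)=f(t,z,x,U(t,z))$ satisfies $H(F)$, and its maximum and minimum are continuous in $x$. By measurable selection, $S(x_0)$ is the set of trajectories of $(**)$. So by Theorem 4.1 and the remark after it, these trajectories are dense in the compact set $S_c(x_0)$.

Fix points $(s_i,z_i)\in Q$, $i=1,\dots,m$, and put $\pi(x)=(x(s_i,z_i))_{i=1}^m$. Theorem 4.1 has two further consequences.

First, let the cost $\Theta:C(\bar Q)\to\mathbf R$ be continuous, and impose the constraint $\pi(x)\in Y$ for an arbitrary set $Y\subseteq\mathbf R^m$. Then the original and the relaxed problem have the same value. No constraint qualification is needed.

Second, $\pi(S(x_0))=\pi(S_c(x_0))$, and this set is compact. So every l.s.c. function of $\pi(x)$ attains its minimum on the trajectories of $(**)$, although $f(t,z,x,U(t,z))$ need not be convex. The optimal control can be chosen so that, at almost every point, it maximizes or minimizes $f(t,z,x(t,z),\cdot)$ over $U(t,z)$.
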